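Claude

*Autonomous unpublished manuscript*

*Article*

# A Short Proof of the Error Bound for Robust Continuous-Time Linear Programming Problems with Time-Dependent Matrices

**Abstract:** Wu (2021) bounded the discretization error of a robust continuous-time linear programming problem by an explicit quantity $\varepsilon_n$ and deduced that there is no duality gap. A short self-contained proof is given here, based on the monotonicity of $\varepsilon_n$ in the discrete dual vector. The worst-case matrices and right-hand side are nonnegative, and the left-hand matrix has no zero column and has its nonzero entries bounded away from zero. The error bound, the convergence of the optimal values and the absence of a gap are proved for bounded, almost everywhere continuous data. The limit $\varepsilon_n\to0$ is proved for piecewise continuous data, with partitions of mesh $O(1/n)$ containing the break points and with extrema taken over open subintervals. Examples show that the sign of the right-hand side and the use of open subintervals, both tacit in the original proof, cannot be dropped.

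**Keywords:** continuous-time linear programming problems; discretization; error bound; robust counterpart; strong duality

**MSC:** 90C05; 90C46

## 1. Introduction

Continuous-time linear programming goes back to Bellman's bottleneck processes [1]. Tyndall [2] proved a duality theorem for constant matrices, and Levinson [3] extended it to time-dependent matrices. Further duality theorems are due to Grinold [4], to Schechter [5] and, for piecewise continuous data, to Wu [6]. Wu [7] then developed a numerical method, and in [8] treated data that are uncertain within intervals. The main result of [8], its Theorem 1, gives a computable bound $\varepsilon_n\to0$ for the discretization error and shows that the robust counterpart has no duality gap.

The proof in [8] goes through four propositions and five lemmas, with two of the proofs referred to [7]. It verifies dual feasibility for three explicit objects: a vector of caps, a discrete optimal solution truncated at these caps, and the truncated solution plus an exponential correction. We know of no different proof of the explicit bound.

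The proof below needs none of these three verifications. Since $\varepsilon_n$ is monotone in the vector from which it is computed, it suffices to find a feasible solution *below* Wu's candidate. We take a minimal discrete solution and add the exact solution of one scalar linear equation. The caps and the exponential then appear simply as Gronwall bounds for the two terms. The same construction bounds the error by the $L^1$ error of the data, for any partitions whose mesh tends to zero. A further saving is notational: the discrete problem is treated as a continuous problem with step data.

The discretization, the formula for $\varepsilon_n$ and the idea of correcting a dual solution by a scalar function are Wu's [7,8]. Bounding dual solutions through sign conditions and Gronwall estimates goes back to [2,3], and the use of tight constraints at a minimal point is standard. Beyond basic analysis, we use only the finite duality theorem: if a linear program and its dual are both feasible, then both have optimal solutions and their values agree.

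Theorem 1 of [8] is false if read literally. We prove it with three conventions on which its own proof relies.

- The worst-case right-hand side is nonnegative. Proposition 1(ii) of [8] requires this for the truncated solution to be optimal.
- The caps are nonnegative, as asserted in (23) of [8]. We ensure this by taking a positive part.
- For the assertion $\varepsilon_n\to0$ only, one-sided limits exist and extrema are taken over open subintervals, as in the proof of Lemma 1 of [8].

Section 2 states the problems, and Section 3 discretizes them. Section 4 proves the theorem. Section 5 shows that none of the three conventions can be omitted.

## 2. The Robust Counterpart and Its Dual Problem

Inequalities and extrema of vectors and matrices are entrywise. We write $\mathbf 1$ for a vector of ones and $\langle x,y\rangle=\int_0^Tx(t)^\top y(t)\,dt$.

Each uncertain coefficient ranges over an interval with a nominal center, marked by the superscript $(0)$, and a radius, marked by a hat. Certain coefficients have radius zero. Since the decision variables are nonnegative, the worst case is
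$$a=a^{(0)}-\widehat a,\qquad c=c^{(0)}-\widehat c,\qquad B=B^{(0)}+\widehat B,\qquad K=K^{(0)}-\widehat K .$$
Here $a(t)\in\mathbb R^q$, $c(t)\in\mathbb R^p$, and $B(t)$ and $K(t,s)$ are $p\times q$ matrices. Put
$$(\mathcal Kz)(t)=\int_0^tK(t,s)z(s)\,ds,\qquad(\mathcal K^*w)(t)=\int_t^TK(s,t)^\top w(s)\,ds .$$
The robust counterpart and its dual, called (RCLP3) and (DRCLP3) in [8], are
$$\begin{aligned}
(\mathrm P)\quad&\max\ \langle a,z\rangle&&\text{subject to }\ Bz\le c+\mathcal Kz,\quad z\ge0,\\
(\mathrm D)\quad&\min\ \langle c,w\rangle&&\text{subject to }\ B^\top w\ge a+\mathcal K^*w,\quad w\ge0 .
\end{aligned}$$
The variables lie in $L^2$, and the constraints hold for every $t\in[0,T]$. Optimal values, understood as suprema and infima, are denoted by $V(\cdot)$. We assume the following.

- **(A1)** $B$, $K$ and $c$ are nonnegative.
- **(A2)** There is $\sigma>0$ such that, for every $t$, the matrix $B(t)$ has no zero column and its nonzero entries are at least $\sigma$.
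- **(A3)** $a$, $c$, $B$ and $K$ are bounded, Borel measurable and almost everywhere continuous.

The data are called *piecewise continuous* if finitely many break points divide $[0,T]$ into open intervals such that $a,c,B$ are uniformly continuous on each interval and $K$ is uniformly continuous on each product of two of them. Remark 1 covers another reading of this term for $K$.

Let $\tau$ be the supremum of $0$ and all entries of $a$. Let $\nu$ be the supremum of the column sums of $K$, and let $\zeta=\sup_t\sum_ic_i(t)$. Set
$$\Gamma=\sigma^{-1}e^{\nu T/\sigma},\qquad M=\tau\Gamma .$$

It suffices to check the constraints almost everywhere. On an exceptional null set we may redefine $z=0$, because $c+\mathcal Kz\ge0$. Likewise we may redefine $w$ there as a large multiple of $\mathbf 1$, because $a+\mathcal K^*w$ is bounded and $B^\top\mathbf 1\ge\sigma\mathbf 1$. No integral changes. In particular, partition points are ignored from now on.

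## 3. Discretization

Consider partitions $0=e_0<\dots<e_n=T$ with cells $E_l=(e_{l-1},e_l)$ of length $h_l$, whose mesh $h=\max_lh_l$ tends to zero as $n\to\infty$. The dependence on $n$ is mostly suppressed. Define
$$a_l=\inf_{E_l}a,\qquad c_l=\inf_{E_l}c,\qquad B_l=\sup_{E_l}B,\qquad K_{lk}=\inf_{E_l\times E_k}K .\tag{1}$$
Unless stated otherwise, the cells in (1) may also be replaced by their closures, as printed in [8]. The discrete problems are
$$\begin{aligned}
(\mathrm P_n)\quad&\max\sum_lh_la_l^\top z_l&&\text{subject to }\ B_lz_l\le c_l+\sum_{k<l}h_kK_{lk}z_k,\quad z_l\ge0,\\
(\mathrm D_n)\quad&\min\sum_lh_lc_l^\top w_l&&\text{subject to }\ B_l^\top w_l\ge a_l+\sum_{k>l}h_kK_{kl}^\top w_k,\quad w_l\ge0,
\end{aligned}$$
with one block of constraints for each $l=1,\dots,n$.

Let $a^{(n)},c^{(n)},B^{(n)}$ be the step functions with values (1). Let $K^{(n)}$ equal $K_{lk}$ on $E_l\times E_k$ for $k<l$ and zero elsewhere, and let $\mathcal K_n$ be its integral operator. Then
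$$a^{(n)}\le a,\qquad0\le c^{(n)}\le c,\qquad B\le B^{(n)},\qquad0\le K^{(n)}\le K .\tag{2}$$
We identify a sequence $(x_l)$ with the step function equal to $x_l$ on $E_l$. Thus $(\mathrm P_n)$ and $(\mathrm D_n)$ are (P) and (D) for the step data, restricted to step functions.

**Proposition 1.** *Both discrete problems have optimal solutions, and*
$$V(\mathrm D_n)=V(\mathrm P_n)\le V(\mathrm P)\le V(\mathrm D).$$

**Proof.** The zero vector is feasible for $(\mathrm P_n)$. Choosing $w_n,\dots,w_1$ in turn as large multiples of $\mathbf 1$ gives a feasible solution of $(\mathrm D_n)$. After block $l$ is multiplied by $h_l$, the two problems are dual linear programs, so finite duality applies.

By (2), a feasible solution $z$ of $(\mathrm P_n)$ is feasible for (P), and $\langle a^{(n)},z\rangle\le\langle a,z\rangle$. Finally, if $z$ and $w$ are feasible for (P) and (D), Fubini's theorem gives
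$$\langle a,z\rangle\le\langle B^\top w-\mathcal K^*w,z\rangle=\langle w,Bz-\mathcal Kz\rangle\le\langle c,w\rangle .\qquad\square$$

The caps of [8] are built from three constants:

- $\tau_l$ is the largest of $0$ and the entries of $a_l,\dots,a_n$;
- $\sigma_l$ is the smallest positive entry of $B_l,\dots,B_n$;
- $\nu_l$ is the largest column sum of the matrices $K_{kv}$ with $v\ge l$ and $1\le k\le n$.

The sequences $\tau_l\le\tau$ and $\nu_l\le\nu$ are nonincreasing, and $\sigma_l\ge\sigma$ is nondecreasing. The caps are
$$m_l=\frac{\tau_l}{\sigma_l}\Big(1+\frac{\nu_l}{\sigma_l}\max_{k\ge l}h_k\Big)^{n-l}.$$

**Proposition 2.** *For every feasible solution $w$ of $(\mathrm D_n)$, there is a feasible solution $y$ with $y_{li}\le\min\{w_{li},m_l,M\}$ for all $l$ and $i$.*

**Proof.** The feasible solutions $y\le w$ form a nonempty compact set. Choose one with the least sum of entries, and put $u_l=\max_iy_{li}$.

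Suppose that $y_{li}>0$. Lowering this entry only relaxes the blocks before $l$ and does not affect those after $l$. By minimality, some constraint $j$ of block $l$ with $(B_l)_{ij}>0$ is therefore tight. Hence
$$\sigma_ly_{li}\le(B_l^\top y_l)_j=a_{lj}+\sum_{k>l}h_k(K_{kl}^\top y_k)_j\le\tau_l+\nu_l\sum_{k>l}h_ku_k .$$
The inequality between the outer terms also holds when $y_{li}=0$.

Now fix $l$ and put $S_v=(\tau_l+\nu_l\sum_{k>v}h_ku_k)/\sigma_l$. By the monotonicity of the constants, $u_v\le S_v$ for $v\ge l$. Thus $S_{v-1}\le(1+h_v\nu_l/\sigma_l)S_v$ for $v>l$, and
$$u_l\le S_l\le\frac{\tau_l}{\sigma_l}\prod_{v>l}\Big(1+\frac{\nu_l}{\sigma_l}h_v\Big)\le\min\{m_l,M\}.\qquad\square$$

## 4. The Error Bound and Strong Duality

For a step function $x\ge0$, define its *defect* by
$$\rho[x]=(a-a^{(n)})+(B^{(n)}-B)^\top x+(\mathcal K^*-\mathcal K_n^*)x .$$
By (2), the defect is nonnegative and nondecreasing in $x$. If $x$ is feasible for $(\mathrm D_n)$, then
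$$a+\mathcal K^*x-B^\top x=\rho[x]+\big(a^{(n)}+\mathcal K_n^*x-(B^{(n)})^\top x\big)\le\rho[x].\tag{3}$$

Fix any optimal solution $w$ of $(\mathrm D_n)$ and put $\bar w_{li}=\min\{w_{li},m_l\}$. Define three scalar step functions by their values on $E_l$:

- $\pi$ is the supremum of the entries of $\rho[\bar w]$ on $E_l\cup\dots\cup E_n$;
- $b$ is the infimum of the column sums of $B$ on $[e_{l-1},T]$;
- $\kappa$ is the supremum of the column sums of $K$ on $\bigcup_{k\ge l}[e_{k-1},T]\times\bar E_k$.

Then $\pi$ and $\kappa\le\nu$ are nonincreasing, and $b\ge\sigma$ is nondecreasing. Wu's error bound is
$$\varepsilon_n=\langle c,\bar w+f\mathbf 1\rangle-V(\mathrm D_n),\qquad f(t)=\frac{\pi(t)}{b(t)}\exp\frac{\kappa(t)(T-t)}{b(t)} .\tag{4}$$

To compare this with [8], note that $\rho_j[\bar w]=\bar h_{lj}^{(n)}+a_j-a_{lj}$ on $E_l$, since the two terms of Wu's $\bar h^{(n)}_{lj}$ that contain $K_{ll}$ cancel. So $m_l,\pi,b,\kappa$ are the quantities $\mathfrak w_l^{(n)},\pi_l^{(n)},\mathfrak b_l^{(n)},\mathfrak k_l^{(n)}$ of [8], and (4) is its formula (58).

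**Lemma 1.** *Let $\varphi$ be measurable with $0\le\varphi\le\pi$. The equation*
$$b(t)g(t)=\varphi(t)+\kappa(t)\int_t^Tg(s)\,ds\tag{5}$$
*has a solution with $0\le g\le f$ and $\|g\|_1\le\Gamma\|\varphi\|_1$.*

**Proof.** Put $\beta=\kappa/b$ and
$$G(t)=\int_t^T\frac{\varphi(s)}{b(s)}\exp\Big(\int_t^s\beta\Big)ds,\qquad g=\frac{\varphi}{b}+\beta G\ge0 .$$
Then $G'=-g$ almost everywhere and $G(T)=0$, so $G(t)=\int_t^Tg$. This gives (5) and $\|g\|_1=G(0)\le\Gamma\|\varphi\|_1$. Since $\pi/b$ and $\beta$ are nonincreasing,
$$g(t)\le\frac{\pi(t)}{b(t)}\Big(1+\beta(t)\int_t^Te^{\beta(t)(s-t)}ds\Big)=f(t).\qquad\square$$

Let $\Delta_n$ be the sum of the $L^1$ norms of all entries of $a-a^{(n)}$, $c-c^{(n)}$, $B^{(n)}-B$ and $K-K^{(n)}$, the last taken over the triangle $\{(t,s):s<t\}$. By (A3), these differences are uniformly bounded and tend to zero almost everywhere. Hence $\Delta_n\to0$.

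**Theorem 1.** *Assume* (A1)–(A3), *and let the mesh $h$ tend to zero.*

(i) *With either open or closed cells in* (1), *we have*
$$V(\mathrm P)=V(\mathrm D)=\lim_{n\to\infty}V(\mathrm P_n)=\lim_{n\to\infty}V(\mathrm D_n).$$
*Moreover, with $C=M+\zeta\Gamma(1+M)$, every $n$ satisfies*
$$0\le V(\mathrm P)-V(\mathrm P_n)=V(\mathrm D)-V(\mathrm D_n)\le\min\{\varepsilon_n,\,C\Delta_n\}.$$

(ii) *Suppose in addition that the data are piecewise continuous, the partitions contain the break points, $nh$ is bounded, and the cells in* (1) *are open. Then $\varepsilon_n\to0$.*

The boundedness of $nh$ follows from condition (8) of [8]. The assertions of [8] about upper limits and a convergent subsequence are contained in (i).

**Proof.** For part (i), apply Proposition 2 to the optimal solution $w$. It gives a feasible solution $y$ of $(\mathrm D_n)$ with $y\le\bar w$ and $y\le M\mathbf 1$. Put $\varphi=\max_j\rho_j[y]$. Since the defect is monotone, $0\le\varphi\le\pi$. Take $g$ from Lemma 1. By (5) and (3),
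$$(B^\top-\mathcal K^*)(g\mathbf 1)\ge\Big(bg-\kappa\int_t^Tg\Big)\mathbf 1=\varphi\mathbf 1\ge a-(B^\top-\mathcal K^*)y .$$
So $y+g\mathbf 1$ is feasible for (D). As $c\ge0$, $y\le\bar w$ and $g\le f$,
$$V(\mathrm D)\le\langle c,y+g\mathbf 1\rangle\le\langle c,\bar w+f\mathbf 1\rangle=V(\mathrm D_n)+\varepsilon_n .$$

We also have $\langle c^{(n)},y\rangle\le\langle c^{(n)},w\rangle=V(\mathrm D_n)$, and integrating the defect gives $\|\varphi\|_1\le(1+M)\Delta_n$. Therefore
$$V(\mathrm D)-V(\mathrm D_n)\le\langle c-c^{(n)},y\rangle+\langle c,g\mathbf 1\rangle\le M\Delta_n+\zeta\Gamma\|\varphi\|_1\le C\Delta_n .$$
Since $\Delta_n\to0$, Proposition 1 now yields all of (i).

For part (ii), put $M'=(\tau/\sigma)\exp(\nu\sup_n(nh)/\sigma)$, so that $\bar w_{li}\le m_l\le M'$. Let $\omega_n$ be the largest oscillation of an entry of $a$, $c$ or $B$ on a cell, or of $K$ on a product of two cells. Uniform continuity gives $\omega_n\to0$.

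In $(\mathcal K^*-\mathcal K_n^*)\bar w(t)$, the cell containing $t$ contributes at most $\nu hM'$ to each entry, and the later cells contribute at most $pT\omega_nM'$. Hence
$$\pi\le\delta_n:=(1+pM'+pTM')\,\omega_n+\nu M'h,\qquad f\le\Gamma\delta_n .$$
Since $\bar w\le w$, we have $\langle c^{(n)},\bar w\rangle\le V(\mathrm D_n)$, and so
$$0\le\varepsilon_n\le\langle c-c^{(n)},\bar w\rangle+\langle c,f\mathbf 1\rangle\le pTM'\omega_n+\zeta T\Gamma\delta_n\to0 .\qquad\square$$

**Remark 1.** The text of [8] describes the discontinuities of $K$ as a finite set, while its numerical example has jumps along lines. Our definition covers the latter case. Part (ii) also holds if $K$ is bounded and has $N$ points of discontinuity of any kind.

Indeed, let $U_\gamma$ be the open $\gamma$-neighborhood of their first coordinates. Then $K$ is uniformly continuous on $([0,T]\setminus U_\gamma)\times[0,T]$. For $h<\gamma$, the estimate of $(\mathcal K^*-\mathcal K^*_n)\bar w$ in the proof applies to the integral over $s\notin U_{2\gamma}$. The remaining $s$ contribute at most $4N\gamma\nu M'$. Let $n\to\infty$ and then $\gamma\to0$.

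**Remark 2.** If the data in (ii) are Lipschitz on each piece, then $\omega_n=O(h)$ and the proof gives $\varepsilon_n=O(1/n)$. This agrees with Table 1 of [8].

## 5. Examples on the Hypotheses

These examples are not used in the proof. All of them have uniform partitions and no uncertainty.

**Example 1 (the sign of $c$).** Feasibility of $(\mathrm P_n)$ cannot replace the condition $c\ge0$. Let $T=3$, let $n$ be a multiple of $3$, and let $\chi$ be the indicator of $[0,1]$. Take
$$a=\begin{pmatrix}0\\1\end{pmatrix},\quad c(t)=\begin{pmatrix}\chi(t)\\-\max\{t-2,0\}\end{pmatrix},\quad B(t)=\begin{pmatrix}1&1+t\\0&0\end{pmatrix},\quad K(t,s)=\begin{pmatrix}0&0\\1&1+s\end{pmatrix}.$$
With open or closed cells, $z=(\chi,0)^\top$ is feasible for $(\mathrm P_n)$.

For any feasible solution of $(\mathrm P_n)$, the first row forces $z_k=0$ on the cells to the right of $1$, and $z_{k1}+(1+e_k)z_{k2}\le1$ on the others. The second row of the last block requires
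$$\sum_{E_k\subset[0,1]}h\big(z_{k1}+(1+e_{k-1})z_{k2}\big)\ge1 .$$
Together these force every $z_{k2}$ to vanish, so $V(\mathrm P_n)=V(\mathrm D_n)=0$. However, $z(t)=(0,\chi(t)/(1+t))^\top$ is feasible for (P). Thus $V(\mathrm D)\ge V(\mathrm P)\ge\ln2$.

**Example 2 (the sign of the caps).** Let $p=q=1$, $B=c=1$, $K=0$ and $a=-1$. Then $V(\mathrm D)=V(\mathrm D_n)=0$ and $\pi=0$. If $0$ were omitted from the definition of $\tau_l$, we would get $\bar w=-1$ and $\varepsilon_n=-T<0$.

**Example 3 (open cells and one-sided limits).** Let $p=q=1$, $T=2$, $B=c=1$ and $K=0$. Let $a$ be the indicator of $[0,1)$, and let $n$ be even. Then $\bar w_l=w_l=a_l$, so $\varepsilon_n=\int_0^2\pi$.

With closed cells in (1), we have $a_l=0$ on the cell ending at $1$, and the defect there equals $1$. Hence $\pi=1$ on $(0,1)$, and $\varepsilon_n=1$ for every $n$. The same happens with open cells if $a$ is replaced on $[0,1)$ by $|\sin(1/(1-t))|$, which has no left limit at $1$. Theorem 1(i) still applies in both cases.

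## 6. Conclusions

Under (A1)–(A3), Wu's error bound follows from one comparison: a minimal discrete dual solution, corrected by the solution of (5), is feasible and lies below the function that defines $\varepsilon_n$. The same feasible solution closes the duality gap and bounds the error by $C\Delta_n$. Piecewise continuity, open cells and the bound on $nh$ are needed only to show that the particular quantity $\varepsilon_n$ tends to zero.
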